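# Learning from a Judge That Ranks Progress: A Sharp Factor of Two via Paced Point Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial credit speeds up reinforcement learning on long reasoning tasks, and one would like it to do so without harming the final policy. We determine how far this is possible under three conditions. Progress is never lost. A judge, available only in training, orders prefixes consistently with the expected remaining solution length of some policy $\pi^\star$ in a finite class $\Pi$. The base model covers each single segment of $\pi^\star$ up to a factor $C$. We give a reward, **paced point matching**, under which an on-policy gradient method learns a policy whose expected rollout length is on average at most $2+\varepsilon$ times the solution length of $\pi^\star$. It uses $O(C\log|\Pi|/\varepsilon^3)$ prompts, whatever the horizon. The factor 2 is optimal: in the worst case, every algorithm needs exponentially many samples in the token budget to reach $2-\varepsilon$. When progress is only partially ordered, the achievable factor is the width of the reasoning graph, up to logarithms. Our results concern sample complexity, not computation.

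## 1 Introduction

Outcome rewards provide little signal on tasks that require many correct steps. Fu et al. [1] address this with progressive point matching (PPM). They extract *reasoning points* from one reference solution and reward each segment for the number of points it adds. A trajectory that skips ahead also receives the points it skipped, which they call *shortcutting*. Their aim is a dense reward that is both efficient and unbiased.

Their theory supports each half of this aim separately. They bound the signal-to-noise ratio of the gradient at a fixed policy. They also show that PPM and the outcome reward have the same maximizers, provided some policy succeeds almost surely. Neither result describes the policy that training finds, and in one of their experiments training collapses to guessing the answer. How good a policy can actually be learned from partial credit?

The right credit for a reasoning point would be the time that it saves a good policy, which the learner does not know. Our main observation is that a quantity the learner does know can replace it: the time that the *current* policy spends waiting for that point. Because progress is never lost, a covering argument shows that this substitution loses at most a factor of two in solution length.

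This gives an end-to-end guarantee (Theorem 5.1). On-policy training competes, within a factor $2+\varepsilon$, with any policy in a finite class that the judge ranks correctly and the base model covers segment by segment. It needs no value function class, policy completeness, resets, or coverage of whole trajectories. The number of prompts does not depend on the horizon or the number of points. A variant bounds the pass@$k$ failure rate when the budget is a constant factor larger, even if some prompts are unsolvable (Corollary 5.2).

We then show that the factor of two belongs to the problem (Theorem 5.3). Under the same conditions, no algorithm with subexponentially many samples can guarantee $2-\varepsilon$ if its policy must act without the judge. On the hard tasks, the learned policy succeeds at most about half the time at a budget where a policy in the class almost always succeeds. In this setting, **partial credit cannot be both sample-efficient and unbiased, and its worst-case price is exactly a factor of two in tokens**. Finally, Theorem 5.4 treats tasks where it matters which points have been reached, and not only how many.

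## 2 Related Work

**Partial progress rewards.** Potential shaping preserves optimal policies [2], while guarantees for learning with heuristics typically depend on their numerical accuracy as value functions [3, 4]. We use only the order of the judge's scores. The closest convergence theorem is due to Mousavi-Hosseini and Erdogdu [5]. They show that process rewards avoid exponential dependence on length for linear softmax policies, assuming a margin, a unique correct response, and a token-level verifier. We allow arbitrary finite classes, many solutions, and shortcuts, but give up their computational efficiency.

Shang et al. [6] show that partial rewards can impede policy gradient. Li et al. [7] prove bias floors caused by errors in a process reward model, which outcome feedback overcomes. In our lower bound the judge makes no errors and reveals the outcome, yet the gap persists for exponentially many samples.

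**Adaptive and ordinal rewards.** Quantile transforms are standard in black-box optimization [8]. Recent methods weight reward thresholds by inverse tail probability [9], weight milestones by inverse completion rate [10], or assign credit by comparisons [11]. Our reward is in this family. Its weights are the time spent at each level, which is what produces the constant 2.

**Imitation learning and agnostic policy learning.** Classical policy optimization bounds involve a distribution mismatch coefficient [12, 13]. Agnostic policy learning is exponentially hard in general, even with a simulator or an exploratory reset distribution [14]. Our lower bound shares with that work the device of hiding a good policy in an uninformative environment. Here it must survive dense feedback and give an exact constant.

We take no-regret learning on the learner's own states from DAgger and AggreVaTe [15, 16], but have no expert actions or expert values. Our update combines EXP4 [17] with the product rule of [18]. Our benchmark comes from drift analysis [19], and Lemma 4.2 is a discrete form of Riesz's rising sun argument [20].

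## 3 Preliminaries

**Reasoning tasks.** A prompt $x$ is drawn from a fixed distribution. A *segment* is an element of a finite set $\mathcal A$, such as a fixed-length block of tokens. A *prefix* $s$ is a prompt followed by segments, and $sa$ denotes $s$ followed by $a$. A policy gives a distribution $\pi(\cdot\mid s)$ over segments. It sees neither the reference nor the judge.

The judge assigns each prefix a *level* $\phi(s)\in\{0,\dots,n_x\}$, where $n_x\ge1$. We require
$$\phi(x)=0,\qquad \phi(sa)\ge\phi(s),\qquad s\text{ is solved}\iff\phi(s)=n_x .$$
These are the properties of the PPM measure with shortcutting.

Let $\tau$ be the number of segments until the prefix is solved. Given a budget $B$, a *rollout* $s_0,\dots,s_\ell$ stops at $\ell=\min(\tau,B)$. We write $L_\pi(x)=\mathbb E_\pi[\ell]$.

**The benchmark.** A *certificate* for $\pi$ on $x$ is a nonincreasing function $f:\{0,\dots,n_x\}\to[0,\infty)$ with $f(n_x)=0$ such that
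$$\mathbb E_{a\sim\pi(\cdot\mid s)}\big[f(\phi(s))-f(\phi(sa))\big]\ge1 \tag{1}$$
at every unsolved prefix $s$ of $x$. Let $T_\pi(x)$ be the infimum of $f(0)$ over certificates, or $\infty$ if there are none. Summing (1) over time gives $\mathbb E_\pi[\tau]\le T_\pi(x)$.

We say that the judge **ranks** $\pi$ on $x$ if the expected remaining time of $\pi$ from every prefix is a finite, nonincreasing function of the level. That function is then a certificate, so $T_\pi(x)=\mathbb E_\pi[\tau]$. It is unknown and may differ on every prompt. This is an ordinal version of the premise in [1] that prefixes with equal progress are interchangeable. We impose no such condition on the other policies in the class.

The **slowdown** of a learned policy $\hat\pi$ relative to $\pi^\star$ is
$$\mathbb E\big[L_{\hat\pi}(x)/T_{\pi^\star}(x)\big],$$
where the expectation is over training and a fresh prompt.

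**Policy class and coverage.** The learner has a finite class $\Pi$ and a base policy $\pi_0$. A policy $\pi$ is *$C$-covered* if $\pi(a\mid s)\le C\pi_0(a\mid s)$ for all $s,a$. The base policy may still succeed exponentially rarely. If it takes each of $T$ required steps with probability $1/C$, its success probability at budget $3T$ is at most $(3e/C)^T$.

## 4 Rewarding Partial Progress via Paced Point Matching

We want a reward with two properties:

1. It depends only on the order of the judge's scores.
2. A much faster policy earns more reward *at the prefixes that the current policy already visits*.

The standard rewards fail the second property, even with exact gradients.

**Example 4.1 (Guessing is a local optimum).** Take $B\ge n\ge3$, with $n$ points. The policy *derive* moves from level 0 to level 1, and from there shortcuts to the goal, so its time is 2. The policy *guess* reaches the goal with probability $2/n$ per segment and otherwise stays put. Consider using *derive* with probability $\alpha$ at each step, and put $\gamma=1-2/n$.

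Derivatives at $\alpha=0$ are sums of the effects of replacing one guess by one derivation step. A replacement raises the failure probability from $\gamma^B$ to $\gamma^{B-1}$. It raises the expected number of missing points from $n\gamma^B$ to $(n-1)\gamma^{B-1}$. It lowers that segment's expected PPM reward from 2 to 1. So the outcome reward, trajectory-level PPM, and segment-level PPM all push small $\alpha$ toward 0. The slowdown there is $(n/4)(1-\gamma^B)\ge n/5$.

**Paced point matching rewards.** Fix $\varepsilon>0$, a prompt $x$, and the current policy $\rho$. Sample *pace rollouts* from $\rho$ until their total length is at least $B/\varepsilon$, completing the last one. Define
$$F(z)=\text{the fraction of pace segments that start at a level below }z .$$
Then sample one more rollout, with segments $a_t$, and set
$$r_t=F(\phi(s_{t+1}))-F(\phi(s_t)),\qquad G(\pi)=\sum_{t<\ell}r_t\,\frac{\pi(a_t\mid s_t)}{\rho(a_t\mid s_t)}. \tag{2}$$
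This is the PPM reward with each level replaced by its quantile. In Example 4.1, a guesser spends all its time at level 0, so the first derivation step earns the full reward 1.

The rewards telescope, so $G(\rho)\le1$. The next lemma lets us bound $G(\pi)$ from below without knowing the certificate of $\pi$. For weights $\nu$, write $\nu[z,k)=\sum_{z\le y<k}\nu(y)$ and let $|\nu|$ be their total.

**Lemma 4.2.** *Let $f:\{0,\dots,n\}\to[0,\infty)$ be nonincreasing with $f(0)>0=f(n)$. Let $\nu\ge0$ be supported where $f>0$. For $z$ in the support of $\nu$, put*
$$m(z)=\min_{k>z,\ f(k)<f(z)}\frac{\nu[z,k)}{f(z)-f(k)} .$$
*Then $\nu[z,k)\ge m(z)(f(z)-f(k))$ for all $k\ge z$, and*
$$\sum_z\nu(z)m(z)\ge\frac{|\nu|^2}{2f(0)} .$$

*Proof.* The first claim follows from the definition. Fix $\lambda>0$ and let $E$ be the set of $z$ in the support with $m(z)\le\lambda$. Take the smallest $z_1\in E$ and a minimizer $k_1$ for it. Then take the smallest $z_2\in E$ with $z_2\ge k_1$, and continue. The intervals $[z_i,k_i)$ are disjoint and cover $E$, so
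$$\nu(E)\le\lambda\sum_i\big(f(z_i)-f(k_i)\big)\le\lambda f(0).$$
Therefore
$$\sum_z\nu(z)m(z)=\int_0^\infty\nu\{m>\lambda\}\,d\lambda\ge\int_0^\infty\big(|\nu|-\lambda f(0)\big)_+\,d\lambda=\frac{|\nu|^2}{2f(0)}.\qquad\blacksquare$$

**Proposition 4.3.** *If $\rho(a\mid s)>0$ whenever $\pi(a\mid s)>0$, then on every prompt $x$,*
$$\mathbb E[G(\pi)]\ge\frac{L_\rho(x)}{2(1+\varepsilon)\,T_\pi(x)} .$$

*Proof.* We may assume that $\pi$ has a certificate $f$. Let $\nu(z)$ be the expected number of segments in one rollout of $\rho$ that start at level $z$. Then $|\nu|=L:=L_\rho(x)$, and (1) gives $f\ge1$ on the support of $\nu$.

Suppose there are $M$ pace rollouts with $Z$ segments in total, of which $Z_z$ start at level $z$. Since $M$ is a bounded stopping time, Wald's identity gives $\mathbb EZ=L\,\mathbb EM$ and $\mathbb EZ_z=\nu(z)\,\mathbb EM$. Also $B/\varepsilon\le Z\le(1+\varepsilon)B/\varepsilon$. Hence
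$$\mathbb E[F(z+1)-F(z)]=\mathbb E\frac{Z_z}{Z}\ge\frac{\mathbb EZ_z}{(1+\varepsilon)\,\mathbb EZ}=\frac{\nu(z)}{(1+\varepsilon)L}.$$
The last rollout is independent of $F$, so
$$\mathbb E[G(\pi)]\ge\frac1{(1+\varepsilon)L}\;\mathbb E\sum_{t<\ell}\ \mathbb E_{a\sim\pi(\cdot\mid s_t)}\ \nu\big[\phi(s_t),\phi(s_ta)\big).$$
By Lemma 4.2 and (1), the inner expectation is at least $m(\phi(s_t))$. The expected sum is therefore at least $\sum_z\nu(z)m(z)\ge L^2/(2f(0))$. Take the infimum over certificates. ∎

Thus any policy that is more than $2(1+\varepsilon)$ times faster than $\rho$ is an ascent direction, even if no rollout succeeds.

## 5 Theoretical Study of Language Model Training

We train the weights of a mixture over $\Pi$, mixing afresh at each segment. Up to a constant factor, $G(\pi)$ is the derivative of $\sum_tr_t\log\rho(a_t\mid s_t)$ with respect to the weight of $\pi$. The update below is thus a multiplicative version of the segment-level policy gradient.

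> **Algorithm 1: Paced Point Matching**
>
> Set $W_1(\pi)=1$ for all $\pi\in\Pi$. For $i=1,\dots,N$:
> 1. Normalize $W_i$ to a distribution $\mu_i$, and set $\rho_i=(1-\varepsilon)\sum_\pi\mu_i(\pi)\,\pi+\varepsilon\pi_0$.
> 2. Draw a prompt and compute $G_i$ from rollouts of $\rho_i$ by (2).
> 3. Set $W_{i+1}(\pi)=W_i(\pi)\,(1+\eta G_i(\pi))$.
>
> Return $\hat\pi=\rho_I$, with $I$ uniform on $\{1,\dots,N\}$.

Proofs for this section are in Appendix A.

### 5.1 How many prompts are needed as tasks increase in horizon?

**Theorem 5.1.** *Let $0<\varepsilon\le1/2$, $\eta=\varepsilon^2/C$, and $N\ge C\log|\Pi|/\varepsilon^3$. For every budget $B$ and every $C$-covered $\pi^\star\in\Pi$, Algorithm 1 satisfies*
$$\mathbb E\left[\frac{L_{\hat\pi}(x)}{T_{\pi^\star}(x)}\right]\le2\left(\frac{1+\varepsilon}{1-\varepsilon}\right)^2 .$$
*It generates at most $(2+1/\varepsilon)B$ segments per prompt.*

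The number of prompts does not depend on $B$, $n_x$, or $T_{\pi^\star}$, and the number of tokens is linear in $B$. The comparison is with $\pi^\star$, which may use shortcuts and be much faster than the references.

### 5.2 Does the guarantee transfer to outcome rewards?

Rollouts are truncated at $B$, so Theorem 5.1 is informative on prompts with $2T_{\pi^\star}(x)<B$. To target success directly, we add a gate. Before step 3, sample $k$ further rollouts on the same prompt, and update only if all of them fail.

**Corollary 5.2.** *Run the gated algorithm with $\varepsilon=1/10$ and $\eta=\varepsilon^2/C$. Let $\pi^\star\in\Pi$ be $C$-covered, let $\lambda\ge12$, and put $\beta=\mathbb P_x\big(T_{\pi^\star}(x)>B/\lambda\big)$. Then at budget $B$,*
$$1-\mathbb E[\mathrm{pass@}k(\hat\pi)]\le\Big(1+\frac{12}{\lambda}\Big)\beta+2^{1-k}+\frac{1000\,C\log|\Pi|}{\lambda N}.$$

No policy is assumed to solve every prompt. If $T_{\pi^\star}(x)\le B/12$ on all prompts, the failure rate decays at rate $1/N$, apart from the term $2^{1-k}$.

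### 5.3 Can any method improve on the factor of two?

We allow the learner to know $\Pi$, $\pi_0$, and the prompt distribution. It may adaptively submit any nonempty prefix of any prompt. It receives that prompt's reference trajectory and the judge's verdict on every initial part of the prefix. Its *cost* is the total number of segments submitted. It may output any policy, in $\Pi$ or not. This model includes outcome rewards, all reshapings of the judge's scores, resets, and imitation of the references.

**Theorem 5.3.** *For every $\varepsilon>0$ there are constants $C,n,c>0$ such that the following holds for all large $B$. There are a prompt distribution, a base policy, a class $\Pi$ of $C$-covered policies with $\log|\Pi|\le B/c$, and a random choice of judge and $\pi^\star\in\Pi$. Every reasoning graph is a chain with at most $n$ points, and the judge ranks $\pi^\star$ on every prompt. For every algorithm of cost at most $e^{cB}$, on average over this choice:*

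*(a) its slowdown relative to $\pi^\star$ is at least $2-\varepsilon$;*

*(b) within $\lfloor B/2\rfloor$ segments, its policy succeeds with probability at most $\frac12+\varepsilon$, while $\pi^\star$ succeeds with probability at least $1-\varepsilon$.*

The constant has a simple source. Consider a policy that jumps to the next level congruent to $\theta$ modulo $q$. Following it consistently advances $q$ levels per jump. From a level unrelated to $\theta$, the same jump advances only about $q/2$.

We give each prompt a hidden type, and each type its own offset. The environment tolerates segments whose average jump is about $q/2$. This is enough for almost every candidate policy to work exactly as intended at any given prefix. Only following nearly the right policy for a long time reveals that it is twice as fast.

### 5.4 What if progress is only partially ordered?

Now let the judge report the set $S(s)$ of reached points. It starts empty, only grows, and equals the full set $V_x$ exactly when $s$ is solved. Let $\mathcal L_x$ be the family of possible sets. Define $T^{\rm set}_\pi(x)$ as before, using certificates $f:\mathcal L_x\to[0,\infty)$ that are nonincreasing under inclusion and vanish at $V_x$. This asks only that additional points never hurt $\pi$.

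The *width* of a reasoning graph is the largest number of points none of which is a direct or indirect prerequisite of another. As in [1], all other points are prerequisites of the goal.

**Theorem 5.4.** *Measure slowdown using $T^{\rm set}_{\pi^\star}$.*

*(a) Suppose $|\mathcal L_x|\le2^H$ for all $x$, where $H$ is a known integer. A variant of Algorithm 1 with $N\ge2C^2\log|\Pi|$ prompts, generating at most $2B$ segments on each, has slowdown at most $8(H+3)$ relative to every $C$-covered $\pi^\star\in\Pi$.*

*(b) Fix any reasoning graph of width $w\ge2$ and a budget $B\ge w/2$. Suppose $k=\lceil\log_2(2Q+2w)\rceil\le w$. There is a random task on this graph, with $C=w$ and $\log|\Pi|\le k\log w$, on which every algorithm of cost at most $Q$ has slowdown at least $w/(4k)$.*

By Dilworth's theorem [21], a graph of width $w$ on $n$ points can be partitioned into $w$ chains. If reached sets are closed under prerequisites, as they are in (b), then $|\mathcal L_x|\le(n+1)^w$. The best worst-case slowdown at a sufficiently large polynomial cost $Q$ therefore lies between $\Omega(w/\log Q)$ and $O(w\log n)$.

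## 6 Discussion

When progress is never lost, a judge that merely ranks prefixes replaces coverage of trajectories by coverage of single segments. It does not give exact optimality. The remaining worst-case loss is a factor of two in length, and a quantile transform of the PPM measure attains it.

**Limitations.** Algorithm 1 takes time linear in $|\Pi|$. We prove nothing about gradient descent on neural networks, and we report no experiments. A certificate requires that one segment have some chance of visible progress from every unsolved prefix. Longer segments make this more plausible but increase $C$. In Theorem 5.3, $C$ is exponential in a power of $1/\varepsilon$, and the effect of a segment depends on one bit of the prefix besides its prompt and level. That proof also uses the absence of the judge at test time.

**Future work.** The logarithmic gap in Theorem 5.4 remains open. It would also be useful to identify conditions on the whole class $\Pi$ that remove the factor of two, and to test whether pacing prevents the collapse to guessing reported in [1].

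## A The Price of Partial Credit

### A.1 Upper bounds via multiplicative weights

*Proof of Theorem 5.1.* The rewards are nonnegative and sum to at most 1. Moreover $\rho_i\ge(1-\varepsilon)\sum_\pi\mu_i(\pi)\pi$ and $\rho_i\ge\varepsilon\pi^\star/C$. Hence
$$\sum_\pi\mu_i(\pi)G_i(\pi)\le\frac1{1-\varepsilon},\qquad 0\le\eta G_i(\pi^\star)\le\frac{\eta C}{\varepsilon}=\varepsilon .$$
The total weight starts at $|\Pi|$ and grows by a factor of at most $e^{\eta/(1-\varepsilon)}$ per update. It is always at least the weight of $\pi^\star$.

Let $\chi_i$ indicate that round $i$ makes an update, so $\chi_i=1$ without the gate. Using $\log(1+y)\ge(1-\varepsilon)y$ on $[0,\varepsilon]$, we obtain
$$(1-\varepsilon)\sum_i\chi_iG_i(\pi^\star)\le\frac{\sum_i\chi_i}{1-\varepsilon}+\frac{C\log|\Pi|}{\varepsilon^2}. \tag{3}$$
Divide by $N$, take expectations, and apply Proposition 4.3 conditionally on $\rho_i$ and the prompt. Each prompt is independent of the policy used on it, so
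$$\frac{1-\varepsilon}{2(1+\varepsilon)}\ \mathbb E\left[\frac{L_{\hat\pi}(x)}{T_{\pi^\star}(x)}\right]\le\frac1{1-\varepsilon}+\varepsilon\le\frac{1+\varepsilon}{1-\varepsilon}.$$
The pace rollouts use at most $B/\varepsilon+B$ segments, and the last rollout uses at most $B$. ∎

*Proof of Corollary 5.2.* Let $\xi$ be the probability that one rollout of $\hat\pi$ fails on $x$. Given the policy and the prompt, the gate opens with probability $\xi^k$, independently of $G$. Thus (3) and Proposition 4.3 give
$$\mathbb E\left[\xi^k\,\frac{L_{\hat\pi}(x)}{T_{\pi^\star}(x)}\right]\le3\,\mathbb E[\xi^k]+\Delta,\qquad\Delta=\frac{250\,C\log|\Pi|}{N}.$$
Let $U=\mathbb E\big[\xi^k\,\mathbf 1\{T_{\pi^\star}(x)\le B/\lambda\}\big]$, so that $\mathbb E[\xi^k]\le U+\beta$. Since $L_{\hat\pi}\ge\xi B$, we have $L_{\hat\pi}/T_{\pi^\star}\ge\lambda\xi$ on this event. Considering $\xi\ge1/2$ and $\xi<1/2$ separately shows that $\xi^{k+1}\ge(\xi^k-2^{-k})/2$. Therefore
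$$\tfrac\lambda2\,(U-2^{-k})\le3U+3\beta+\Delta .$$
As $\lambda/2-3\ge\lambda/4$, this yields $U\le2^{1-k}+(12\beta+4\Delta)/\lambda$. Adding $\beta$ completes the proof. ∎

### A.2 The lower bound via hidden offsets

Fix an integer $q\ge2$, to be chosen large in terms of $\varepsilon$. Let $B\ge q^2$, and set
$$n=q^2,\qquad c=\frac1{q^2},\qquad\Lambda=\Big\lceil\frac{B(q+3)}2\Big\rceil,\qquad p=\frac n{\Lambda+n-1},\qquad v=\frac{n+q}B .$$

**Prompts and segments.** There are $2^B$ equally likely prompts. Each has a hidden label $(h_x,n_x)$, drawn independently and uniformly from $\{1,\dots,B\}\times\{1,\dots,n\}$.

A segment is a vector $a\in\{0,\dots,q\}^B$ supported on at most $n$ consecutive coordinates, so $|\mathcal A|\le B(q+1)^n$. Call $a$ *light* if $\sum_ha_h\le n+q$. The base policy emits the zero vector with probability $1/2$, and otherwise a uniformly random segment.

**The judge.** For $\theta\in(\mathbb Z/q\mathbb Z)^B$ and $z\in\mathbb Z^B$, let $J_h(z)\in\{1,\dots,q\}$ satisfy $z_h+J_h(z)\equiv\theta_h\pmod q$. Call $z$ *exceptional* if $\sum_hJ_h(z)>\Lambda$.

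Each prefix has a position $z(s)\in\mathbb Z^B$, starting from $z(x)=0$. A prefix is *open* if it or an earlier prefix has an exceptional position. Define
$$z(sa)=\begin{cases}z(s)+a&\text{if $a$ is light or $s$ is open,}\\ z(s)&\text{otherwise,}\end{cases}\qquad\phi(s)=\min\big(z_{h_x}(s),\,n_x\big).$$
This is a chain of $n_x$ points with shortcutting. The reference for $x$ repeats the unit vector $e_{h_x}$ exactly $n_x$ times, so it reveals only the label.

**The policies.** The policy $\pi_\theta$ computes $z(s)$, $J_h=J_h(z(s))$, and whether $s$ is open, all according to its own $\theta$. This does not require the label. It sets
$$b_h=h-1\ \text{ if $s$ is open},\qquad b_h=\sum_{h'<h}J_{h'}\ \text{ otherwise}.$$
It then uses systematic sampling [22]. It draws an integer $u$ uniformly from $\{-n+1,\dots,\Lambda-1\}$ and emits
$$a_h=J_h\,\mathbf 1\{u\le b_h<u+n\}.$$
Let $\Pi$ consist of all $\pi_\theta$, so $\log|\Pi|\le B\log q\le B/c$. The true $\theta$ is uniform and independent of the labels, and $\pi^\star=\pi_\theta$.

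**Lemma A.1.** *Every $\pi_\theta$ is $C$-covered with $C=2n(q+1)^n$. The judge ranks $\pi^\star$ on every prompt, and $T_{\pi^\star}(x)\le(n_x+2q)/(pq)$.*

*Proof.* In both cases $0=b_1<\dots<b_B\le\Lambda-1$. So the selected coordinates are consecutive, there are at most $n$ of them, and each coordinate is selected with probability exactly $p$. A given nonzero segment thus has probability at most $p\le n/B$, while its base probability is at least $1/(2B(q+1)^n)$. The zero segment has likelihood ratio at most 2. This proves coverage.

Suppose $s$ is not open and coordinates $h,\dots,h'$ are selected. Their entries sum to $b_{h'}-b_h+J_{h'}\le n-1+q$, so the segment is light. Hence every segment of $\pi^\star$ takes effect.

From any prefix, $z_{h_x}$ therefore moves with probability $p$ to the next integer congruent to $\theta_{h_x}$, and otherwise stays. The expected remaining time from level $y<n_x$ is
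$$\frac1p\Big(1+\#\{y':\ y<y'<n_x,\ y'\equiv\theta_{h_x}\}\Big).$$
This is nonincreasing in $y$, and at $y=0$ it is at most $(2+n_x/q)/p$. ∎

The *null judge* follows the same rules, except that no prefix is ever open. It does not depend on $\theta$.

**Lemma A.2.** *Fix any sequence of $B$ segments. Under the null judge and a uniformly random label,*
$$\mathbb E\left[\frac{\min(\tau,B)}{n_x+2q}\right]\ge\frac{\kappa_q}v,\qquad\mathbb P(\tau\le B/2)\le\frac12+\frac1{2q},\qquad\text{where }\kappa_q=\frac1n\sum_{j=1}^n\frac{j-1/2}{j+2q}.$$

*Proof.* Only light segments take effect, so the position $z(t)$ after $t$ segments satisfies $\frac1B\sum_hz_h(t)\le vt$. It follows that $\mathbb P(\tau\le t)=\mathbb P(n_x\le z_{h_x}(t))\le vt/n$, which gives the second claim.

For real $y\ge0$, define
$$\psi(y)=\frac1n\sum_{j=1}^n\frac{\min\big(1,(j-y)_+\big)}{j+2q}.$$
Its slope on $[j-1,j]$ is $-1/(n(j+2q))$, and it vanishes beyond $n$. So $\psi$ is convex and nonincreasing, and $\int_0^n\psi=\kappa_q$. At integers, $\psi(y)=\mathbb E[\mathbf 1\{y<n_x\}/(n_x+2q)]$. By Jensen's inequality and $vB\ge n$,
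$$\mathbb E\left[\frac{\min(\tau,B)}{n_x+2q}\right]=\sum_{t=0}^{B-1}\frac1B\sum_h\psi(z_h(t))\ge\sum_{t=0}^{B-1}\psi(vt)\ge\frac1v\int_0^{vB}\psi=\frac{\kappa_q}v.\qquad\blacksquare$$

*Proof of Theorem 5.3.* Let the algorithm have cost at most $Q\le e^{cB}$. An experiment consists of training, drawing a test prompt, and generating $B$ segments from the learned policy, continuing after a solution if there is one. Run it under the true judge and under the null judge, with the same labels and random choices.

For fixed $z$ and uniform $\theta$, the $J_h(z)$ are independent and uniform on $\{1,\dots,q\}$. An exceptional $z$ requires their sum to exceed its mean by at least $B$. By Hoeffding's inequality, this has probability at most $e^{-2B/q^2}$.

The null experiment is independent of $\theta$, and it appends segments to at most $Q+B$ prefixes. The two experiments coincide unless one of those prefixes has an exceptional position. So they differ with probability at most
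$$\delta_1=(Q+B)e^{-2B/q^2}.$$

In the null experiment, the test prompt was queried in training with probability at most $\delta_2=Q2^{-B}$. If it was not, its label is uniform and independent of the generated segments, so Lemma A.2 applies. The random variable in that lemma lies in $[0,B]$. Together with Lemma A.1, this gives
$$\mathbb E\left[\frac{L_{\hat\pi}(x)}{T_{\pi^\star}(x)}\right]\ge(1-\delta_2)\frac{pq}v\,\kappa_q-pqB\,\delta_1\ \xrightarrow{\ B\to\infty\ }\ \frac{2q^2}{(q+1)(q+3)}\,\kappa_q .$$
Since $1\ge\kappa_q\ge1-(2q+1)(1+\log n)/n$, the limit tends to 2 as $q\to\infty$.

For the success probabilities, the same coupling bounds the learner's by $\frac12+\frac1{2q}+\delta_1+\delta_2$. Under $\pi^\star$, the number $X$ of moves of coordinate $h_x$ in $\lfloor B/2\rfloor$ steps is binomial and independent of $n_x$. Its mean tends to $q^2/(q+3)\in[q-3,q]$ as $B\to\infty$. Every move after the first has length $q$, so the success probability of $\pi^\star$ is at least
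$$\mathbb E\min\Big(1,\frac{X-1}q\Big)\ge1-\frac{\mathbb E|X-1-q|}q\ge1-\frac{4+\sqrt q}q-o(1).$$
Choosing first $q$ and then $B$ large proves (a) and (b). ∎

### A.3 General reasoning graphs via catch-up times

*Proof of Theorem 5.4(a).* Use Algorithm 1 with $\varepsilon=1/2$ and $\eta=1/(2C^2K)$, where $K=H+3$, and replace (2) as follows. Sample one rollout $s_0,\dots,s_\ell$. At each $t<\ell$, sample an independent extra segment $a'_t\sim\rho(\cdot\mid s_t)$. Reward it by the time that the rollout takes to catch up:
$$c_t(a)=\#\{u:\ t\le u<\ell,\ S(s_ta)\not\subseteq S(s_u)\},\qquad G(\pi)=\frac1\ell\sum_{t<\ell}c_t(a'_t)\,\frac{\pi(a'_t\mid s_t)}{\rho(a'_t\mid s_t)}.$$
Write $R=G(\rho)$.

*The comparator's reward is large.* Let $f$ be a set certificate for $\pi^\star$, and condition on the rollout. Put $g(u)=f(S(s_u))\ge1$ for $u<\ell$, and $g(\ell)=0$. This function is nonincreasing.

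The indices counted by $c_t(a)$ form the interval $[t,t+c_t(a))$. Hence either $t+c_t(a)=\ell$ or $S(s_ta)\subseteq S(s_{t+c_t(a)})$. In both cases $g(t+c_t(a))\le f(S(s_ta))$. Lemma 4.2, applied to $g$ and to $\nu\equiv1$ on $\{0,\dots,\ell-1\}$, gives
$$c_t(a)\ge m(t)\big(f(S(s_t))-f(S(s_ta))\big),\qquad\sum_{t<\ell}m(t)\ge\frac{\ell^2}{2f(\varnothing)}.$$
Averaging over $a\sim\pi^\star(\cdot\mid s_t)$ and then over the rollout yields
$$\mathbb E[G(\pi^\star)]\ge\frac{L_\rho(x)}{2T^{\rm set}_{\pi^\star}(x)}. \tag{4}$$

*The learner's reward is small.* For $A\in\mathcal L_x$, let $D_A$ count the steps $t<\ell$ with $S(s_{t+1})\subseteq A$ and $S(s_ta'_t)\not\subseteq A$. Exchanging the sums over $t$ and $u$ gives
$$R\le\frac1\ell\sum_{u<\ell}\big(1+D_{S(s_u)}\big)\le1+\max_AD_A .$$

Generate $a_t$ and $a'_t$ together. Call a step *split* if exactly one of the two resulting sets lies in $A$. Given the past and a split, the rollout's segment is the one that stays in $A$ with probability $1/2$, by symmetry. Once the rollout leaves $A$, the count $D_A$ stops growing. Thus $\mathbb P(D_A\ge j)\le2^{-j}$, and a union bound gives $\mathbb P(\max_AD_A\ge H+j)\le2^{-j}$. Since $\sum_{j\ge1}(2j-1)2^{-j}=3$,
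$$\sqrt{\mathbb E R^2}\le1+H+\sqrt3\le K .$$

*Regret.* We have $\sum_\pi\mu_i(\pi)G_i(\pi)\le2R_i$ and $G_i(\pi^\star)\le2CR_i$. The weight comparison of Appendix A.1, now with $\log(1+y)\ge y-y^2/2$ for $y\ge0$, gives
$$\frac1N\sum_i\mathbb E[G_i(\pi^\star)]\le2K+2\eta C^2K^2+\frac{\log|\Pi|}{\eta N}\le4K .$$
Combining this with (4) proves the claim. ∎

*Proof of Theorem 5.4(b).* Take pairwise incomparable points $y_1,\dots,y_w$. None is the goal, since $w\ge2$. There is one prompt, the segments are $1,\dots,w$, and the base policy is uniform. Let $U(s)$ be the set of segments that occur in $s$, and let $\Theta$ be a uniformly random $k$-subset of $\{1,\dots,w\}$.

Declare $s$ solved if $\Theta\subseteq U(s)$ or $|U(s)|>w/2$. Otherwise $S(s)$ consists of the points $y_a$ with $a\in U(s)$, together with their prerequisites. The reference is $1,2,\dots,\lfloor w/2\rfloor+1$, which is a solution for every $\Theta$.

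The class has one policy for each $k$-subset, which plays the least element of that subset not yet played (and anything once all have been played). For the true $\Theta$, the function $f(A)=\#\{a\in\Theta:y_a\notin A\}$ is a set certificate. Hence $T^{\rm set}_{\pi^\star}\le k$.

Compare this with the null judge that declares $s$ solved only if $|U(s)|>w/2$. A fixed set of size at most $w/2$ contains $\Theta$ with probability at most $2^{-k}$. So training and the first $\lfloor w/2\rfloor$ test steps coincide under the two judges with probability at least $1-(Q+w)2^{-k}\ge1/2$. On that event $\min(\tau,B)\ge w/2$. The slowdown is therefore at least $w/(4k)$. ∎
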